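\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\eig}{\operatorname{eig}}
\newcommand{\vect}[1]{\mathbf{#1}}
\allowdisplaybreaks

\begin{document}
\title{On the Order of the Best Rate of Convergence Attainable by Mixing Constant Delays in a Class of Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper examines how fast the system $\dot{\vect x}=\vect A\vect x$ can be made when the state on its right-hand side is replaced by a convex combination of past states with constant delays. Let the eigenvalues of $\vect A$ range over a compact subset $K$ of the closed left half-plane, at distance $\sigma>0$ from the origin. We show that (a) one delay multiplies the rate of convergence by at most $\ee$, as conjectured by Moradian and Kia, (b) finitely many delays guarantee a rate of order $r=\min_{\alpha\in K}(|\re\alpha|+\sigma^2/|\alpha|)$, and (c) no probability distribution of delays guarantees more than an absolute constant times $r$, provided that $K$ is the part $|\alpha|\ge\sigma$ of a set that is star-shaped about the origin and reaches modulus $2\sigma$. Thus delay can accelerate weakly damped systems by an unbounded factor. For average consensus over weight-balanced digraphs with weighted degrees at most one and singular value gap at least $\sigma\le1/8$, the best rate that one distribution of delays guarantees on all such graphs has order $\sigma^{4/3}$. With no delay or one delay it has order $\sigma^2$.
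\end{abstract}

\section{Introduction}
We consider the retarded system
\begin{align}\label{eq:sys}
\dot{\vect x}(t)=\vect A\sum_{k=1}^{d}p_k\,\vect x(t-\tau_k),\quad p_k\ge0,\quad\sum_{k=1}^dp_k=1,
\end{align}
with $\vect A\in\mathbb R^{n\times n}$ and constant delays $\tau_k\ge0$, and ask how large its rate of convergence can be made. The weights are nonnegative and sum to one. Hence \eqref{eq:sys} neither amplifies nor extrapolates the state, and any improvement over $\dot{\vect x}=\vect A\vect x$ is due to delay alone.

For $d=1$ the question was studied by Qiao and Sipahi~\cite{QS} and by Moradian and Kia~\cite{MK}. It is shown in~\cite{MK} that one delay can accelerate a Hurwitz system exactly when the rightmost eigenvalues of $\vect A$ lie in the sector $|\im\alpha|<|\re\alpha|$. For real spectra the gain is at most $\ee$, and \cite{MK} conjectures the same bound for complex spectra. Combinations of the current state with one outdated state are analyzed in~\cite{CR,MK2} for undirected networks, whose spectra are real. These results give no acceleration for weakly damped oscillatory modes, which are the slow modes of a long directed ring, for instance.

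It has long been known that an added delayed feedback can damp an oscillator of known frequency~\cite{ADBB}. The same effect occurs in \eqref{eq:sys}: if $\vect A$ has eigenvalues $\pm\ii$, moving a small weight $\epsilon$ from the delay $0$ to the delay $3\pi/2$ gives the rate $\epsilon+O(\epsilon^2)$. However, that delay destabilizes other frequencies. The literature on distributed delays describes stability regions for given kernels~\cite{MMN} and compares kernels of equal mean~\cite{At,BC}. Optimal rates over a set of eigenvalues are known in several settings where the memory coefficients may have either sign~\cite{Sa,Az}. To our knowledge, the corresponding problem for nonnegative weights and oscillatory spectra has not been solved.

In this paper, we solve it up to an absolute constant for star-shaped spectral sets. Let the eigenvalues range over a compact subset $K$ of the closed left half-plane, with $\sigma=\min_{K}|\alpha|>0$. Without delay, the guaranteed rate is $\min_K|\re\alpha|$. First, we prove the conjecture of~\cite{MK}. We then construct delays and weights that guarantee the rate $r(K)/627$, where
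\begin{align}\label{eq:r}
r(K)=\min_{\alpha\in K}\Big(|\re\alpha|+\frac{\sigma^2}{|\alpha|}\Big).
\end{align}
Our main result is the converse. If $K$ reaches modulus $2\sigma$ and contains the radial segment from each of its points down to modulus $\sigma$, then no choice of delays, however many and however long, guarantees more than a constant times $r(K)$. In this sense, delay can add damping of order $\sigma^2/|\alpha|$ to a mode $\alpha$, and no more. For such sets the conclusion drawn from one delay is reversed: inside the sector of~\cite{MK} the gain is bounded, and outside it the gain can be arbitrarily large. Lastly, we apply the result to average consensus on weight-balanced digraphs with degrees at most one and singular value gap at least $\sigma$. There the best worst-case rate has order $\sigma^{4/3}$ for small $\sigma$, instead of $\sigma^2$.

Our converse starts from an idea of Khargonekar and Tannenbaum~\cite{KT}: robustness to a gain means that an analytic function omits a segment, so that the Schwarz--Pick lemma applies. That argument does not see the signs of the weights. To use them, we derive an integral constraint in the spirit of Bode's~\cite{Bo}, by pairing the phase of this function with a test function that is nonnegative in both time and frequency.

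\emph{Notation}: We let $\mathbb C^l=\{z:\re z\le0\}$, and write $\eig(\vect A)$ for the spectrum of $\vect A$ and $[z_1,z_2]$ for a segment in $\mathbb C$. A hat denotes the Laplace transform, $*$ is convolution on $[0,\infty)$, and $\delta_\tau$ is the unit mass at $\tau$. All constants implied by $O(\cdot)$ are absolute, and $a\asymp b$ means that $a=O(b)$ and $b=O(a)$.

\section{A Review of Tools from Complex Analysis}
The principal branch $W_0(z)=w+\ii u$ of the Lambert function solves $W\ee^W=z$ and satisfies~\cite{Co}
\begin{align}\label{eq:W}
|u|<\pi,\qquad w\ge-u\cot u,
\end{align}
where $u\cot u=1$ at $u=0$.

Let $Q$ be analytic on $\re s\ge-\rho$, with $|\im Q|\le\Theta$ there. The Schwarz--Pick lemma, applied to $\exp(\pi Q/(2\Theta))$, gives
\begin{align}\label{eq:SP}
|Q'(s)|\le\frac{2\Theta}{\pi(\re s+\rho)},\qquad \re s>-\rho.
\end{align}
Suppose also that $Q$ is real on the real axis and that $sQ(s)$ is bounded. By the Paley--Wiener theorem~\cite{Ru}, $Q=\hat q$ for a real function $q$ with $\ee^{\rho t}q\in L^2(0,\infty)$. Denote the sine transform by
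\begin{align*}
\mathcal S\chi(\omega)=\frac2\pi\int_0^\infty\chi(t)\sin(\omega t)\,\dd t .
\end{align*}
For real $\chi\in L^2(0,\infty)$, Parseval's identity gives
\begin{align}
-\int_0^\infty\ee^{\rho t}q\chi\,\dd t&=\int_0^\infty\im Q(-\rho+\ii\omega)\,\mathcal S\chi(\omega)\,\dd\omega\nonumber\\
&\le\Theta\int_0^\infty|\mathcal S\chi|\,\dd\omega.\label{eq:PW}
\end{align}
We also use Montel's theorem~\cite{Sc}: the meromorphic functions on a domain that omit three given values form a normal family.

\section{Preliminaries and objective statement}\label{sec:prelim}
A \emph{kernel} is a probability measure $\mu$ on $[0,\infty)$. It defines the system $\dot{\vect x}(t)=\vect A\int\vect x(t-\tau)\,\dd\mu(\tau)$, which is \eqref{eq:sys} when $\mu=\sum_kp_k\delta_{\tau_k}$. The characteristic equation factors into the equations
\begin{align}\label{eq:CE}
s=\alpha\,\hat\mu(s),\qquad\hat\mu(s)=\int\ee^{-s\tau}\dd\mu(\tau),
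\end{align}
one for each $\alpha\in\eig(\vect A)$.

Let $K\subset\mathbb C$ be compact. We say that $\mu$ \emph{guarantees} the rate $\rho>0$ on $K$ if $\hat\mu(-\rho)<\infty$ and \eqref{eq:CE} has no solution with $\re s\ge-\rho$ and $\alpha\in K$. The latter condition says that the meromorphic function
\begin{align}\label{eq:f}
f(s)=s/\hat\mu(s),\qquad f(0)=0,\quad f'(0)=1,
\end{align}
omits $K$ on that half-plane. Let $\rho_\mu(K)$ be the supremum of the guaranteed rates, or $0$ if there are none. When \eqref{eq:sys} is exponentially stable, $\rho_\mu(\eig(\vect A))$ is its rate of convergence~\cite{HV}. For $K\subset\mathbb C^l$, the delay free rate is $\rho_0(K)=\min_K|\re\alpha|$. Our objective is to determine the order of
\begin{align*}
\rho^\star(K)=\sup\nolimits_\mu\rho_\mu(K).
\end{align*}
Note that $\rho_\mu(K)=\inf_{\alpha\in K}\rho_\mu(\{\alpha\})$, and that conjugating $K$ does not change $\rho_\mu$. A change of the time unit gives $\rho^\star(aK)=a\rho^\star(K)$ for $a>0$.

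The four lemmas below are proved in the appendix. The first shows that $\rho^\star$ is also the supremum over the systems \eqref{eq:sys}. The second is the conjecture of~\cite{MK}.

\begin{lem}[Finitely many delays suffice]\label{lem:finite}
If a kernel guarantees the rate $\rho$ on a compact set $K$, then so does a kernel with finite support.
\end{lem}

\begin{lem}[Ultimate bound for one delay]\label{lem:one}
For every compact $K\subset\mathbb C^l$ and $\tau\ge0$, we have $\rho_{\delta_\tau}(K)\le\ee\,\rho_0(K)$.
\end{lem}

To damp an oscillation of frequency $\omega>0$, the factor $\hat\mu(\ii\omega)$ must lead in phase. A delayed signal lags, but a lag slightly above $\pi$ acts as a lead once the signal is added to the current state. The next kernel keeps the lag of its delayed part between $\pi$ and $2\pi$ at all high frequencies.

\begin{lem}[A kernel that damps a band of frequencies]\label{lem:kernel}
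Let $\sigma>0$, $\gamma=\sigma/5$, $\Omega\ge\gamma$ and $\rho=\sigma^2/(625\,\Omega)$. With $z=s+\rho$, let
\begin{align}\label{eq:kernel}
\eta(s)&=\frac1{10}\Big[\Big(\frac{\gamma}{z+\gamma}\Big)^2+4\Big(\frac{\gamma}{z+\gamma}\Big)^3\Big]\frac{\Omega}{z+\Omega}.
\end{align}
Then $\hat\mu=(1+\eta)/(1+\eta(0))$ defines a kernel, and the following assertions hold.
\begin{itemize}
\item[(a)] For $\re s\ge-\rho$, we have $\re\hat\mu\ge\frac13$ and $|\hat\mu|\le\frac98$.
\item[(b)] At each point of the line $\re s=-\rho$, either (i) $|f|\le0.9\,\sigma$, or (ii) $\re f\ge\rho/5$, or (iii) $|f|\ge\Omega$ and $\re f>-2\rho$.
\item[(c)] $\mu$ guarantees the rate $\rho$ on every compact subset of
\begin{align*}
U=\{\alpha:\ &|\alpha|\ge\sigma,\ \re\alpha<\rho/5,\\
&\text{and }\re\alpha\le-2\rho\text{ if }|\alpha|\ge\Omega\}.
\end{align*}
\end{itemize}
\end{lem}

In this construction, the added damping $\rho$ times the bandwidth $\Omega$ has order $\sigma^2$. Our central lemma says that no kernel does better.

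\begin{lem}[Limit on the damping of a radial segment]\label{lem:limit}
There is an absolute constant $C_0$ such that, for every $\alpha\in\mathbb C^l$ and $0<\sigma\le|\alpha|/2$, the segment $J=[\sigma\alpha/|\alpha|,\alpha]$ satisfies
\begin{subequations}
\begin{align}
\rho^\star(J)&\le4\sigma,\label{eq:crude}\\
\rho^\star(J)&\le C_0\big(|\re\alpha|+\sigma^2/|\alpha|\big).\label{eq:sharp}
\end{align}
\end{subequations}
\end{lem}

\section{Effect of multiple delays on the rate of convergence}
In this section $K\subset\mathbb C^l\setminus\{0\}$ is nonempty and compact, $\sigma=\min_K|\alpha|$, and $r(K)$ is given by \eqref{eq:r}. Our first result needs no further assumption. In particular, it applies to $K=\eig(\vect A)$.

\begin{thm}[A rate that delays attain]\label{thm:lower}
There are finitely many delays and weights, depending only on $K$, for which \eqref{eq:sys} converges with rate at least $r(K)/627$ whenever $\eig(\vect A)\subset K$.
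\end{thm}
\begin{IEEEproof}
A point of modulus $\sigma$ shows that $r=r(K)\le2\sigma$. Hence $\Omega=627\sigma^2/(625\,r)\ge\sigma/5$, and Lemma~\ref{lem:kernel} applies with $\rho=r/627$. If $\alpha\in K$ and $|\alpha|\ge\Omega$, then $|\re\alpha|\ge r-\sigma^2/\Omega=2\rho$. Thus $K\subset U$, and Lemma~\ref{lem:finite} completes the proof.
\end{IEEEproof}

We call $K$ \emph{radial} if $\max_K|\alpha|\ge2\sigma$ and $[\sigma\alpha/|\alpha|,\alpha]\subset K$ for every $\alpha\in K$. For example, the part $|\alpha|\ge\sigma$ of a compact convex subset of $\mathbb C^l$ is radial whenever that subset contains $0$ and reaches modulus $2\sigma$.

\begin{thm}[Order of the best rate]\label{thm:main}
For every radial set $K$,
\begin{align*}
\frac{r(K)}{627}\le\rho^\star(K)\le\max\{C_0,8\}\,r(K).
\end{align*}
Moreover, $\rho^\star(K)\le4\sigma$.
\end{thm}
\begin{IEEEproof}
The lower bound is Theorem~\ref{thm:lower}. Applying \eqref{eq:crude} to a point of $K$ of largest modulus gives $\rho^\star(K)\le4\sigma$. Let $\alpha$ attain the minimum in \eqref{eq:r}. If $|\alpha|\ge2\sigma$, then \eqref{eq:sharp} gives $\rho^\star(K)\le C_0\,r(K)$. Otherwise $r(K)\ge\sigma/2$, so that $\rho^\star(K)\le8\,r(K)$.
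\end{IEEEproof}

\begin{cor}[Well damped, weakly damped and undamped spectra]\label{cor}
The following assertions hold.
\begin{itemize}
\item[(a)] If $K$ is radial and lies in the sector $|\im\alpha|\le|\re\alpha|$, then $\rho^\star(K)\le4\sqrt2\,\rho_0(K)$.
\item[(b)] Let $a\ge1$, $\sigma\le\frac12$ and $K=\{\sigma\le|\alpha|\le1,\ \re\alpha\le-|\alpha|^a\}$. Then $\rho_0(K)=\sigma^a$ and $\rho^\star(K)\asymp\sigma^{2a/(a+1)}$.
\item[(c)] Let $\Lambda\ge2\sigma$ and $K=\{\ii\omega:\omega\in\mathbb R,\ \sigma\le|\omega|\le\Lambda\}$. Then $\rho_0(K)=0$ and $\rho^\star(K)\asymp\sigma^2/\Lambda$.
\end{itemize}
\end{cor}
\begin{IEEEproof}
In (a) we have $\rho_0(K)\ge\sigma/\sqrt2$. The sets in (b) and (c) are radial. In (b), $r(K)$ is the minimum of $x^a+\sigma^2/x$ over $[\sigma,1]$, and the two terms are equal at $x=\sigma^{2/(a+1)}$. In (c), $r(K)=\sigma^2/\Lambda$.
\end{IEEEproof}

By (c), delays alone make every nonsingular skew-symmetric system exponentially stable. Since $U$ extends into the right half-plane, they also stabilize some systems with exponentially growing modes. Next we show that, in the worst case, the upper bound persists when the delays may depend on $\vect A$.

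\begin{thm}[The bound is attained in order by a single matrix]\label{thm:single}
Let $K$ be radial and symmetric about the real axis. There is a real normal matrix $\vect A$ with $\eig(\vect A)\subset K$ and $\rho^\star(\eig(\vect A))\le2\rho^\star(K)$.
\end{thm}
\begin{IEEEproof}
Let $K_1\subset K_2\subset\cdots$ be finite symmetric subsets of $K$ with dense union, each having at least three points. Each is the spectrum of a real normal matrix. Put $\rho=2\rho^\star(K)\in(0,\infty)$, and suppose that for every $j$ some kernel $\mu_j$ guarantees the rate $\rho$ on $K_j$.

By Montel's theorem, a subsequence of $f_j=s/\hat\mu_j$ converges on $\re s>-\rho$ to a meromorphic $f$ with $f(0)=0$ and $f'(0)=1$. By Hurwitz's theorem, $f$ omits every $K_j$ and vanishes only at $0$. Its range is open, so it omits $K$. Since $\hat\mu_j\to s/f$, the numbers $\hat\mu_j(-\rho')$ are bounded for each $\rho'\in(0,\rho)$. Hence a further subsequence converges weakly to a kernel $\mu$ with $\hat\mu=s/f$ on $\re s>-\rho$. Then $\rho_\mu(K)\ge2\rho^\star(K)$, a contradiction.
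\end{IEEEproof}

\begin{rem}[Role of the signs of the weights]
The bound \eqref{eq:sharp} is a limit on delay, and does not apply to general feedback. Ideal derivative action replaces $\hat\mu(s)$ by $1+2s/\sigma$. The only root of \eqref{eq:CE} is then $-\frac\sigma2(1-\frac{\sigma}{2\alpha})^{-1}$, whose real part is at most $-\sigma/3$ for all $|\alpha|\ge\sigma$.
\end{rem}

\section{Demonstrative example}
We apply our results to the average consensus algorithm~\cite{OFM}, which is also the example in~\cite{MK}. Let $\vect L$ be the Laplacian of a strongly connected and weight-balanced digraph with $N$ agents. Each agent averages the past values of its own disagreement feedback, so that
\begin{align}\label{eq:cons}
\dot{\vect x}(t)=-\vect L\int_{[0,t]}\vect x(t-\tau)\,\dd\mu(\tau).
\end{align}
Since $\vect 1^\top\vect L=\vect 0$, the average $\bar x$ of the states is constant. Let the columns of $\vect R$ be an orthonormal basis of $\vect 1^\perp$. The vector $\vect y=\vect R^\top\vect x$ has norm $\|\vect x-\bar x\vect 1\|$, and it obeys \eqref{eq:cons} with $-\vect L$ replaced by $\vect A=-\vect R^\top\vect L\vect R$. The rate of \eqref{eq:cons} is $\rho_\mu(\eig(\vect A))$.

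The smallest singular value of $\vect A$ is the \emph{singular value gap} of the digraph, studied by Chatterjee~\cite{Ch} for Markov chains. For undirected graphs it is the algebraic connectivity. Let $\mathcal G_\sigma$ be the class of the digraphs above, of any size, with weighted degrees at most $1$ and singular value gap at least $\sigma$. For these graphs $\vect I-\vect L$ is doubly stochastic, so
\begin{align}\label{eq:norms}
\|\vect I+\vect A\|\le1,\qquad\|\vect A^{-1}\|\le1/\sigma.
\end{align}
Hence $\eig(\vect A)\subset K_\sigma=\{|1+\alpha|\le1,\ |\alpha|\ge\sigma\}$. On this set $\re\alpha\le-|\alpha|^2/2$, so the delay free rate is at least $\sigma^2/2$.

\begin{thm}[The exponent $4/3$ for balanced digraphs]\label{thm:graph}
Let $0<\sigma\le1/8$. The following assertions hold.
\begin{itemize}
\item[(a)] There is a graph in $\mathcal G_\sigma$ on which every single delay $\tau\ge0$ gives a rate of at most $2\ee\sigma^2$.
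\item[(b)] The kernel of Lemma~\ref{lem:kernel} with $\Omega=\sigma^{2/3}/5$ guarantees the rate $\rho=\sigma^{4/3}/125$ on every graph in $\mathcal G_\sigma$, and
\begin{align}\label{eq:time}
\|\vect x(t)-\bar x\vect 1\|\le O(\rho^{-1})\,\ee^{-\rho t}\,\|\vect x(0)-\bar x\vect 1\|.
\end{align}
Some kernel with finite support guarantees the same rate.
\item[(c)] For every kernel there is a graph in $\mathcal G_\sigma$ on which the rate is at most $4C_0\sigma^{4/3}$.
\end{itemize}
\end{thm}
\begin{IEEEproof}
For the directed ring with $N$ agents and weight $w\le1$, the matrix $\vect A$ is normal. Its eigenvalues are $w\alpha_k$, where $\alpha_k=\ee^{2\pi\ii k/N}-1$ and $1\le|k|\le N/2$. Its gap is $w\lambda_N$, where $\lambda_N=|\alpha_1|=2\sin(\pi/N)$, and $|\re\alpha_1|=\lambda_N^2/2$. Since $\lambda_2=2$ and $\lambda_N\le2\lambda_{N+1}$, every interval $[a,2a]$ with $0<a\le1$ contains some $\lambda_N$.

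For (a), take $w=1$ and $\lambda_N\in[\sigma,2\sigma]$, and use Lemma~\ref{lem:one}.

For (c), take $\lambda_N\in[\sigma^{2/3},2\sigma^{2/3}]$, so that $\lambda_N\ge2\sigma$. The rings with $w\in[\sigma/\lambda_N,1]$ belong to $\mathcal G_\sigma$, and their eigenvalues $w\alpha_1$ fill the segment $J=[\sigma\alpha_1/|\alpha_1|,\alpha_1]$. By \eqref{eq:sharp}, the infimum of their rates is at most $3C_0\sigma^{4/3}$.

For (b), note that $\Omega^2=5\rho$. Hence $K_\sigma\subset U$, and the claims about the rate follow from Lemmas~\ref{lem:kernel} and~\ref{lem:finite}. To prove \eqref{eq:time}, let $\re s=-\rho$. In case (i) of Lemma~\ref{lem:kernel}, \eqref{eq:norms} gives $\|(f\vect I-\vect A)^{-1}\|\le10/\sigma$. In case (ii) we have $|1+f|\ge1+\rho/5$, and in case (iii) we have $|1+f|^2\ge1-4\rho+\Omega^2=1+\rho$. In all cases, therefore, $\|(f\vect I-\vect A)^{-1}\|\le5/\rho$. Thus $\vect G(s)=(s\vect I-\hat\mu(s)\vect A)^{-1}$ has norm at most $15/\rho$ on this line.

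The Laplace transform of $\vect y(t)-\ee^{-t}\vect y(0)$ is
\begin{align*}
(s+1)^{-1}\vect G(s)\big(\vect I+\hat\mu(s)\vect A\big)\,\vect y(0).
\end{align*}
The matrix here is analytic on $\re s\ge-\rho$. It is $O(|s|^{-2})$ there for $|s|\ge5$, because $\|\hat\mu\vect A\|\le9/4$. Moving the inversion integral to the line $\re s=-\rho$ gives \eqref{eq:time}.
\end{IEEEproof}

By \eqref{eq:time}, the time needed to reduce the disagreement by a factor $\epsilon<1$ is $O(\sigma^{-4/3}\log(1/(\sigma\epsilon)))$. This holds uniformly in $N$, also for non-normal Laplacians. Each agent can realize \eqref{eq:kernel} with four first-order low-pass filters, and needs to know only $\sigma$. We have not optimized the constants: the rate in (b) exceeds $\sigma^2/2$ only for $\sigma$ below about $2\times10^{-3}$.

\begin{rem}[The radial assumption cannot be dropped]
The spectrum $K$ of the ring with $w=1$ has $r(K)\asymp N^{-4/3}$. Yet a kernel tuned to this one graph attains a rate of order $1/N$. For small $\epsilon>0$, let
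\begin{align*}
\xi(z)=\int_0^1t\,\ee^{-zt}\dd t,\qquad\hat\mu(s)=p\big(1+\epsilon\,\xi(Ns/p)\big),
\end{align*}
where $p=1/(1+\epsilon/2)$. With $z=Ns/p$, equation \eqref{eq:CE} becomes
\begin{align*}
z-N\alpha_k=\frac{\epsilon z\xi(z)}{1+\epsilon\xi(z)},\qquad z\xi(z)=\frac{1-\ee^{-z}}z-\ee^{-z}.
\end{align*}
Suppose that a root has $\re z\ge-\epsilon/2$. Then $z-N\alpha_k=O(\epsilon)$, so $8k^2/N\le N|\re\alpha_k|=O(\epsilon)$. Since $|N\alpha_k-2\pi\ii k|\le2\pi^2k^2/N$, we get $z=2\pi\ii k+O(\epsilon)$ and $z\xi(z)=-1+O(\epsilon)$. Hence $\re z\le-\epsilon+O(\epsilon^2)$, which is a contradiction if $\epsilon$ is a small absolute constant. The rate is thus at least $p\epsilon/(2N)$.
\end{rem}

\section{Conclusion and future work}
We determined, up to an absolute constant, the best rate of convergence that a convex combination of constant delays can guarantee on a radial set of eigenvalues. It is obtained from the delay free rate by adding $\sigma^2/|\alpha|$ to the damping of each mode $\alpha$. One delay gains at most a factor $\ee$, whereas several delays can gain an unbounded factor on weakly damped spectra. The sharp constant, the least number of delays that attains the optimal order, and the order of $\rho^\star$ for sets that are not radial remain open.

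\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
We prove the lemmas of Section~\ref{sec:prelim} in the order in which they were stated.

\begin{IEEEproof}[Proof of Lemma~\ref{lem:finite}]
Let $\mu$ guarantee the rate $\rho$, and let $\mu_j$ be its image under $\tau\mapsto\min\{\lfloor j\tau\rfloor/j,\,j\}$. Then $|\hat\mu_j|\le\hat\mu(-\rho)$ on $\re s\ge-\rho$. Suppose that for every $j$ we had $s_j=\alpha_j\hat\mu_j(s_j)$ with $\re s_j\ge-\rho$ and $\alpha_j\in K$. The pairs $(s_j,\alpha_j)$ would be bounded. By dominated convergence, any limit point would solve \eqref{eq:CE}, which is impossible.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:one}]
Let $\tau>0$, $\alpha\in K$ and $W_0(\alpha\tau)=-a+\ii u$. Then $(-a+\ii u)/\tau$ solves \eqref{eq:CE}. If $a\le0$, the rate is $0$. If $a>0$, then \eqref{eq:W} gives $|u|<\pi/2$ and $a\le u\cot u\le1$. Therefore
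\begin{align*}
\tau|\re\alpha|&=\ee^{-a}(a\cos u+u\sin u)\\
&\ge a\,\ee^{-a}\Big(\cos u+\frac{\sin^2u}{\cos u}\Big)\ge\frac a\ee ,
\end{align*}
and the rate is at most $a/\tau\le\ee\,|\re\alpha|$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:kernel}]
The function $\eta$ is the transform of a positive combination of convolutions of exponential functions. So $\mu$ is a kernel, and $\hat\mu(-\rho)<\infty$. By scaling, assume that $\gamma=1$ and $\sigma=5$. Put $h=1/\Omega\le1$, so that $\rho=h/25$. On $\re s\ge-\rho$ we have $|\eta|\le\frac12$. Also $\eta(0)\ge\frac12(1.04)^{-4}>\frac13$. Hence $p=1/(1+\eta(0))\in[\frac23,\frac34]$, which gives (a).

For $s=-\rho+\ii\omega$ we have
\begin{align*}
\eta&=\frac{5+\ii\omega}{10(1+\ii\omega)^3(1+\ii h\omega)},\qquad|\eta|\le\frac1{2(1+\omega^2)},\\
\omega\im\eta&=\frac{\omega^2\big[2(\omega^2-7)+h(\omega^4+12\omega^2-5)\big]}{10(1+\omega^2)^3(1+h^2\omega^2)}.
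\end{align*}
For $|\omega|$ in $[0,1]$, $[1,2]$ and $[2,\sqrt7]$, the modulus $|\eta|$ is at most $\frac12$, $\frac14$ and $\frac1{10}$, respectively. In each case $|f|\le\frac32(|\omega|+0.04)/(1-|\eta|)\le4.5$, which is (i).

Now let $\omega^2>7$. Then $|\eta|\le\frac1{16}$ and $\omega^2(\omega^4+12\omega^2-5)\ge(1+\omega^2)^3$. Hence
\begin{align*}
p|1+\eta|^2\re f&=\omega\im\eta-\rho(1+\re\eta)\\
&\ge\frac{5\rho}{2(1+h^2\omega^2)}-\frac{17\rho}{16},
\end{align*}
where $0.58\le p|1+\eta|^2\le0.85$. If $|\omega|\le\Omega$, the right-hand side is at least $3\rho/16$, and (ii) holds. If $|\omega|>\Omega$, then $\re f>-2\rho$ and $|f|\ge|\omega|/(p|1+\eta|)\ge\Omega$, which is (iii).

For (c), note that $U$ is connected. Indeed, any of its points can be rotated within $U$ to the negative real axis and then moved to $-\sigma$. The roots of \eqref{eq:CE} in $\re s\ge-\rho$ are those of the monic quintic $(s-\alpha\hat\mu(s))(z+\gamma)^3(z+\Omega)$ in that half-plane. By (b), no root lies on $\re s=-\rho$ when $\alpha\in U$. So the number of roots in the half-plane is constant on $U$. It is zero at $\alpha=-\sigma$, since by (a) such a root would have $\re s\le-\sigma/3<-\rho$.
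\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:limit}]
By scaling and conjugation, assume that $\alpha=\ii\ee^{\ii\theta}$ with $\theta\in[0,\pi/2]$, and $\sigma\le\frac12$. Then $|\re\alpha|=\sin\theta\ge2\theta/\pi$. Fix a kernel $\mu$ and $0<\rho<\rho_\mu(J)$. The function $f$ in \eqref{eq:f} omits $J$ and its conjugate on a neighborhood of $\re s\ge-\rho$.

The principal logarithm of $(z-\sigma\alpha)/(z-\alpha)$ is analytic on the Riemann sphere minus $J$. The modulus of its imaginary part is the angle that $J$ subtends at $z$, which is less than $\pi$. Composing with $f$ and applying \eqref{eq:SP} at $s=0$, we obtain $1/\sigma-1\le2/\rho$. This proves \eqref{eq:crude}.

Put $\epsilon=\max\{\sigma,\sqrt\theta\}$. For \eqref{eq:sharp} it suffices to show that $\rho=O(\epsilon^2)$. Since $\rho\le2$, we may assume that $\epsilon$ is below a small absolute constant. With principal logarithms, define
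\begin{align*}
\ell(z)=\log\frac{z-\epsilon\alpha}{z-\alpha}+\log\frac{z-\epsilon\bar\alpha}{z-\bar\alpha}
\end{align*}
off the segment $[\epsilon\alpha,\alpha]\subset J$ and its conjugate. The rays carrying these segments meet at the angle $\pi-2\theta$. So each segment subtends an angle of at most $2\theta$ at any point of the other. The maximum principle then gives
\begin{align}\label{eq:phase}
|\im\ell|\le\pi+2\theta=\pi+O(\epsilon^2).
\end{align}

\emph{Step 1 (A first estimate and a normalization).} At $z=\sqrt\epsilon$, using $\re\alpha=O(\epsilon^2)$, we have
\begin{align*}
z\ell'(z)=2\re\Big(\frac z{z-\epsilon\alpha}-\frac z{z-\alpha}\Big)=2+O(\epsilon).
\end{align*}
On $[0,\infty)$, the function $f$ is continuous, $f(0)=0$ and $f(s)\ge s$. So $f(s_1)=\sqrt\epsilon$ for some $s_1>0$. We have $s_1f'(s_1)/f(s_1)=1+v$, where $v=-s_1\hat\mu'(s_1)/\hat\mu(s_1)$. Since $\mu$ is positive, $v\ge0$. Applying \eqref{eq:SP} to $\ell\circ f$ at $s_1$ yields
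\begin{align*}
(1+v)(1+\rho/s_1)\le1+O(\epsilon).
\end{align*}
Hence $v=O(\epsilon)$ and $\rho/s_1=O(\epsilon)$.

Let $p=\hat\mu(s_1)\le1$, so that $s_1=p\sqrt\epsilon$. Let $m$ be the finite positive measure with $\hat m(s)=\hat\mu(ps)/p$, and put $\varrho=\rho/p\ge\rho$. Then $f(ps)=s/\hat m(s)$ and $\hat m(\sqrt\epsilon)=1$. The two estimates become
\begin{align}\label{eq:apriori}
\int u\,\ee^{-\sqrt\epsilon u}\dd m(u)=O(\sqrt\epsilon),\qquad\varrho=O(\epsilon^{3/2}).
\end{align}
Define
\begin{align*}
T=\epsilon^{-1/12},\quad c=m([0,1]),\quad M(t)=\int_{[0,t]}u\,\dd m(u).
\end{align*}
By \eqref{eq:apriori}, $M(T)=O(\sqrt\epsilon)$ and
\begin{align*}
|1-c|\le\sqrt\epsilon\,M(1)+\int_{(1,\infty)}\ee^{-\sqrt\epsilon u}\dd m(u)=O(\sqrt\epsilon).
\end{align*}
In particular, $\frac34\le c\le\frac32$. We will show that $\varrho=O(\epsilon^2)$.

\emph{Step 2 (Expansion in the time domain).} Let $Q(s)=\ell(s/\hat m(s))$. This function is analytic on $\re s\ge-\varrho$ and real on the real axis. Moreover, $sQ(s)$ is bounded there, because $\hat m$ is bounded and $\ell(\infty)=0$. So $Q=\hat q$, and \eqref{eq:PW} applies with $\varrho$ in place of $\rho$ and with $\Theta$ given by \eqref{eq:phase}.

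To compute $q$, put $F(t)=m([0,t])-c$. For $\beta\in\mathbb C^l$ with $|\beta|\le1$, let
\begin{align*}
g_\beta=\beta F+c\beta^2\,\ee^{c\beta t}*F .
\end{align*}
Since $\hat m=c+s\hat F$, we have $1-\beta\hat m/s=(1-c\beta/s)(1-\hat g_\beta)$. Hence, for large $\re s$, the function $-\log(1-\beta\hat m/s)$ is the transform of
\begin{align*}
k_\beta(t)=\frac{\ee^{c\beta t}-1}t+g_\beta(t)+\sum_{j\ge2}\frac{g_\beta^{*j}(t)}j .
\end{align*}
The series converges in $L^1(\ee^{-xt}\dd t)$ for large $x$. Therefore $q=2\re(k_\alpha-k_{\epsilon\alpha})$.

Let $1\le t\le T$, and write $\|\cdot\|_t$ for the norm of $L^1(0,t)$. This norm is submultiplicative under convolution. We have $\|F\|_1=M(1)$, and $0\le F\le M(t)$ on $[1,t]$. Thus $\|F\|_t\le tM(t)$ and
\begin{align}\label{eq:g}
\|g_\beta\|_t\le3t^2M(t)=O(\epsilon^{1/3}).
\end{align}
So the sum over $j\ge2$ has norm $O(t^4M(t)^2)$.

For the remaining terms we use $|\alpha-\ii|\le\theta\le\epsilon^2$. For $u\ge0$,
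\begin{align*}
|\ee^{c\alpha u}-\ee^{\ii cu}|\le c\epsilon^2u,\quad|\re\ee^{c\epsilon\alpha u}-1|=O\big(\epsilon^2(u+u^2)\big).
\end{align*}
From the definition of $g_\beta$, both $\|g_\alpha-g_{\ii}\|_t$ and $\|\re g_{\epsilon\alpha}\|_t$ are $O(\epsilon^2t^2\|F\|_t)=O(\epsilon^2t^3)$. Finally, with $\nu=m-c\delta_0$,
\begin{align*}
\re g_{\ii}=-c\cos(ct)*F=-\sin(ct)*\nu .
\end{align*}
Altogether,
\begin{align}
-q&=\frac{2(1-\cos ct)}t+2\sin(ct)*\nu+E,\label{eq:q}\\
\|E\|_t&=O\big(\epsilon^2t^3+t^4M(t)^2\big),\qquad1\le t\le T.\label{eq:E}
\end{align}

\emph{Step 3 (The test function).} Let
\begin{align*}
\psi_0(t)=t\int_1^2\Big(\frac{\sin(yt/120)}t\Big)^{30}\dd y .
\end{align*}
This function is smooth and odd. For $t\ge0$ we have $\psi_0(t)\asymp t(1+t)^{-30}$, and its first three derivatives are $O((1+t)^{-29})$.

The Fourier transform of $(\sin(at)/t)^{30}$ is a positive multiple of the $30$-fold convolution on $\mathbb R$ of the indicator of $[-a,a]$. It is therefore supported in $[-30a,30a]$ and nonincreasing on $[0,\infty)$. Differentiating in $\omega$ and using $a\le1/60$, we see that $\mathcal S\psi_0$ is nonnegative on $[0,\infty)$ and vanishes for $\omega\ge\frac12$. Put $D\psi=(\psi''+c^2\psi)/(2c)$. Since $c\ge\frac34$, the same two properties hold for
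\begin{align*}
b=\mathcal S(D\psi_0)=\frac{c^2-\omega^2}{2c}\,\mathcal S\psi_0 .
\end{align*}

Fix a smooth $\zeta:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac12]$ and $0$ on $[1,\infty)$. Let $\psi(t)=\psi_0(t)\zeta(t/T)$ and $\chi=D\psi$. Then $\chi$ is supported in $[0,T]$ and $\chi=O((1+t)^{-29})$. The difference $\chi-D\psi_0$ vanishes on $[0,T/2]$, and both it and its derivative are $O(t^{-29})$. So its $L^1$ and $H^1$ norms are $O(T^{-28})=O(\epsilon^2)$. By the Cauchy--Schwarz inequality, the $L^1$ norm of its sine transform is $O(\epsilon^2)$ as well. Thus \eqref{eq:PW} and \eqref{eq:phase} give
\begin{align}\label{eq:test}
-\int_0^T\ee^{\varrho t}q\chi\,\dd t\le\pi\int_0^\infty b\,\dd\omega+O(\epsilon^2).
\end{align}

\emph{Step 4 (The integral constraint).} We insert the three terms of \eqref{eq:q} into \eqref{eq:test}. By \eqref{eq:apriori}, $\ee^{\varrho t}=1+\varrho t+O(\epsilon^3t^2)$ on $[0,T]$.

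For the first term, the identity $(1-\cos ct)/t=\int_0^c\sin(\omega t)\,\dd\omega$ and two integrations by parts give, respectively,
\begin{align*}
\int_0^T\frac{2(1-\cos ct)}t\,\chi\,\dd t&=\pi\int_0^\infty b\,\dd\omega+O(\epsilon^2),\\
\int_0^T2(1-\cos ct)\,\chi\,\dd t&=c\int_0^T\psi\,\dd t\ge c_1,
\end{align*}
where $c_1>0$ is absolute. So the first term contributes at least $\pi\int b+c_1\varrho-O(\epsilon^2)$.

For the second term, put
\begin{align*}
B=\int_{[0,T]}\psi_0\,\dd m\ge0 .
\end{align*}
Integration by parts gives $\int_u^\infty2\sin(c(t-u))\chi(t)\,\dd t=\psi(u)$ for $u\ge0$. Since $\psi(0)=0$,
\begin{align*}
\int_0^T\big(2\sin(ct)*\nu\big)\chi\,\dd t=\int\psi\,\dd m=B+O\big(T^{-30}M(T)\big).
\end{align*}
By \eqref{eq:g}, $\|\sin(ct)*\nu\|_t=O(\sqrt\epsilon\,t^2)$. Summing over dyadic intervals, we find that the factor $\ee^{\varrho t}$ changes this integral by $O(\varrho\sqrt\epsilon)=O(\epsilon^2)$. So the second term contributes $B+O(\epsilon^2)$.

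For the third term, the positivity of $m$ and the lower bound on $\psi_0$ give $M(t)=O(t^{30}B)$ for $1\le t\le T$. Also $M(t)=O(\sqrt\epsilon)$. Hence \eqref{eq:E} yields
\begin{align*}
\|E\|_t=O\big(\epsilon^2t^3+\sqrt\epsilon\,t^{34}B\big).
\end{align*}
Summing again over dyadic intervals, we obtain
\begin{align*}
\int_0^T\ee^{\varrho t}|E\chi|\,\dd t=O\big(\epsilon^2+\sqrt\epsilon\,T^5B\big)=O\big(\epsilon^2+\epsilon^{1/12}B\big).
\end{align*}

The term $\pi\int b$ now cancels in \eqref{eq:test}, and we are left with
\begin{align*}
c_1\varrho+\big(1-O(\epsilon^{1/12})\big)B\le O(\epsilon^2).
\end{align*}
For small $\epsilon$ the second summand is nonnegative. Hence $\rho\le\varrho=O(\epsilon^2)$, which proves \eqref{eq:sharp}.
\end{IEEEproof}

\end{document}
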